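\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\wsum}{\sum\nolimits^{*}}
\allowdisplaybreaks[4]

\begin{document}

\title{Convergence Analysis and Schedule Design for Trotter Products
via the Diversity of Accumulated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Trotter product formula approximates the semigroup generated by a sum of
nonnegative self-adjoint operators with $n$ rounds of short evolutions under
the summands. Ichinose, Neidhardt and Zagrebnov obtained the operator-norm rate
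$n^{-(2\alpha-1)}$, $1/2<\alpha<1$, from a condition on the domains of the
$\alpha$-th powers together with an inclusion between the form domains.
However, it was left open whether the inclusion can be dropped, as it can for
$\alpha=1$. In this paper, we settle this question with an idea that Wan et al.\
used for federated learning: the gradient diversity bound is imposed on the
gradients accumulated during a round. We prove that a H\"older form of this
bound is necessary and sufficient for the rate, for any number of operators and
any schedule with positive steps. The bound splits into a weak domain condition
and an interpolation inequality between the form domains, which is the exact
replacement for the inclusion. The inequality is not automatic. An explicit
pair of operators satisfies the domain condition for every $\alpha<1$, while
its Trotter error is at least $1$ for every $n$ and every positive time.
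\end{abstract}

\begin{IEEEkeywords}
Trotter--Kato product formula, Operator-norm convergence, Gradient diversity,
Federated learning, Fractional powers
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} evolutions are generated by a sum whose terms are easy to
handle one at a time. A standard method is to run each term alone for a short
period and then combine the results. In mathematical physics this is the
Trotter product formula \cite{trotter}. In federated learning (FL) it is local
training followed by model aggregation \cite{mcmahan}. For quadratic losses
with a common minimizer and continuous-time training, both are product formulas
for self-adjoint semigroups.

Kato proved that the Trotter formula converges strongly for any two nonnegative
self-adjoint operators \cite{kato}. However, strong convergence gives no number
of rounds that works for all initial states. Such a guarantee needs convergence
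in operator norm, which depends on how well the summands fit together. The
known rates are derived from inclusions between operator domains. For
fractional rates, it has not been known which of these inclusions are needed.

We approach the problem in two steps. Firstly, we find a quantity that
determines the error up to constants. It is the diversity of the accumulated
gradients, which appears in the FL analysis of Wan et al.\ \cite{wan}.
Secondly, we determine when a diversity bound for the operators themselves
passes to the accumulated gradients. It always does for $\alpha=1$, and it can
fail for every $\alpha<1$.

\subsection{Related works}

Let $H$ be the form sum of $A$ and $B$. Operator-norm bounds for unbounded
operators go back to Rogava \cite{rogava}. When the operator sum $A+B$ is
self-adjoint, the rate $n^{-1/2}$ was proved in \cite{it} and improved to the
optimal $n^{-1}$ in \cite{ittz}. For form sums, the authors of \cite{nzfrac}
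assumed $\dom H^\alpha\subseteq\dom A^\alpha\cap\dom B^\alpha$ and obtained
$n^{-(2\alpha-1)}\ln n$. However, they also required $B^\alpha$ to be small
relative to $A^\alpha$. Tamura \cite{tamura} showed that this exponent is best
possible, and that norm convergence can fail outside the range $\alpha>1/2$.
The closest work to ours is \cite{inz}, which removed the logarithm and
weakened smallness to $\dom A^{1/2}\subseteq\dom B^{1/2}$. This last hypothesis
has no counterpart in \cite{ittz}. We are not aware of any work that removes it
or shows it to be needed. The monograph \cite{book} gives an account of the
subject. Criteria that restate the error as a difference of resolvents are
given in \cite{nzcmp,it}.

From the side of learning, gradient diversity was introduced in \cite{yin} and
applied to local descent in \cite{haddadpour}. The authors of
\cite[proof of Lemma 3]{wan} applied the diversity inequality to the gradients
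accumulated over a local epoch. The drift of the clients is then bounded by the
aggregated update itself. However, the passage from single gradients to
accumulated ones is not proved there, and the losses are assumed smooth. We use
their idea, but none of their bounds. The view of FL as operator splitting
appears in \cite{fedsplit}, and averages of semigroups were studied in
\cite{lapidus}.

Several of our tools are classical. Energy estimates along the factors of a
product go back to \cite{kato,katomasuda}. Numerical ranges in Stolz domains
were used for powers of contractions in \cite{delyon,cachia}. Our resolvent
comparison follows C\'ea's lemma and the Aubin--Nitsche argument
\cite{ciarlet}. Condition (S) below is an instance of $K$-closedness from
interpolation theory \cite{pisier}.

\subsection{Contributions}

Our results are summarized as follows.
\begin{enumerate}
\item For $1/2<\alpha<1$, the rate $n^{-(2\alpha-1)}$ holds if and only if the
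accumulated gradients have finite diversity of order $\alpha$
(Theorem~\ref{t1}). The estimate is two-sided, with constants independent of
the operators. It covers sequential, symmetric and parallel schedules with any
number of operators.
\item Under the fractional domain condition, either this rate holds or the
formula converges uniformly on no interval $(0,t_0]$. Which case occurs depends
only on the form domains (Theorem~\ref{t2}). This gives a sufficient test that
is strictly weaker than the inclusion in \cite{inz} (Theorem~\ref{t4}).
\item The second case does occur, for one pair of operators and all $\alpha<1$
at once (Theorem~\ref{t3}). Hence the extra hypothesis of \cite{inz} cannot be
deleted.
\end{enumerate}

\section{System model and Problem formulation}

\subsection{Local training process}

Let $A_1,\dots,A_N$ be nonnegative self-adjoint operators on a complex Hilbert
space $\mathcal H$. They may be unbounded. Put $V_j=\dom A_j^{1/2}$, and assume
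that $V=\bigcap_jV_j$ is dense. The form sum $H$ is the nonnegative
self-adjoint operator with $\dom H^{1/2}=V$ and
\begin{equation}
\|H^{1/2}w\|^2=\sum_{j=1}^N\|A_j^{1/2}w\|^2 .
\end{equation}

In FL terms, client $j$ has the loss $\frac12\|A_j^{1/2}w\|^2$, and centralized
training for time $t$ maps $w$ to $e^{-tH}w$. Local training for time $\tau$
maps $w$ to $e^{-\tau A_j}w$. The gradient accumulated along this path and its
aggregate are
\begin{equation}
Y_j(\tau)w=\int_0^\tau A_je^{-sA_j}w\,ds=(I-e^{-\tau A_j})w,\qquad
Y(\tau)=\sum_{j=1}^NY_j(\tau).
\end{equation}

\begin{table}[h]
\caption{Main notations}
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$A_j$, $V_j$ & Operator and form domain of client $j$.\\ \hline
$H$, $V$ & Form sum and its form domain.\\ \hline
$n$, $\tau$ & Number of rounds and length of one round.\\ \hline
$Y_j$, $Y$ & Local and aggregated accumulated gradients.\\ \hline
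$T$ & Operator of one round.\\ \hline
$\err_n$ & Worst operator-norm error after $n$ rounds.\\ \hline
$\lambda_\alpha$ & Diversity of order $\alpha$ of the accumulated gradients.\\ \hline
$\beta$ & The exponent $2\alpha-1$.\\ \hline
$\one(A>a)$ & Spectral projection of $A$ on $(a,\infty)$.\\ \hline
\end{tabular}
\end{table}

\subsection{Schedules}

A \emph{schedule} is a finite convex combination of nonempty finite products,
\begin{equation}
T(\tau)=\sum_\nu p_\nu\,e^{-U_{\nu,L_\nu}}\cdots e^{-U_{\nu,1}},\qquad
U_{\nu,l}=\theta_{\nu,l}\,\tau A_{j(\nu,l)},
\end{equation}
where $p_\nu>0$, $\sum_\nu p_\nu=1$ and $\theta_{\nu,l}>0$. Each client must
receive total weight one:
\begin{equation}\label{consistent}
\sum_{(\nu,l):\,j(\nu,l)=j}p_\nu\theta_{\nu,l}=1,\qquad j=1,\dots,N .
\end{equation}
The three standard schedules are the Trotter product
$e^{-\tau A_N}\cdots e^{-\tau A_1}$, its symmetrization with half steps, and
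the FL average $\frac1N\sum_je^{-N\tau A_j}$. The error after $n$ rounds is
\begin{equation}
\err_n=\sup_{t>0}\|T(t/n)^n-e^{-tH}\| .
\end{equation}

\subsection{Problem formulation}

Throughout, $1/2<\alpha\le1$ and $\beta=2\alpha-1$. The domain condition is
\begin{equation*}
\dom H^\alpha\subseteq\bigcap_{j=1}^N\dom A_j^\alpha .\tag{D$_\alpha$}
\end{equation*}
If $H\ge I$, the closed graph theorem turns it into
$\sum_j\|A_j^\alpha w\|^2\le C\|H^\alpha w\|^2$. Thus (D$_1$) is exactly
bounded gradient diversity. It is also equivalent to self-adjointness of the
operator sum.

For $N=2$, (D$_1$) gives the Trotter rate $n^{-1}$ on bounded time intervals
\cite{ittz}. For $\alpha<1$, (D$_\alpha$) together with $V_1\subseteq V_2$
gives $n^{-\beta}$ \cite{inz}. Two questions arise. Does (D$_\alpha$) alone
give this rate, or at least norm convergence? If not, exactly which operators
have this rate?

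\section{Convergence Analysis}

\subsection{Preparations}

\subsubsection{Normalization}
The following assumption is in force except in Theorem~\ref{t3}.

\begin{assumption}\label{a1}
$A_j\ge I$ for every $j$.
\end{assumption}

\begin{remark}
For the three standard schedules, adding $I$ to every $A_j$ multiplies the
error at time $t$ by $e^{-Nt}$ and changes no domain. So nothing is lost on
bounded time intervals.

Under Assumption~\ref{a1}, a bound $O(n^{-\beta})$ that is uniform on some
$(0,t_0]$ is uniform on $(0,\infty)$. Indeed, $T(\tau)$ and $e^{-\tau H}$ have
norm at most $e^{-c\tau}$ for some $c>0$. For $t>t_0$, put
$m=\lceil2t/t_0\rceil$. If $n\ge m$, cut the rounds into $m$ blocks with
lengths in $[n/(2m),2n/m]$. Telescoping bounds the error by
$O(me^{-c(t-t_0)}(m/n)^\beta)$. If $n<m$, the same bound is trivial.
\end{remark}

\subsubsection{Diversity of accumulated gradients}

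\begin{definition}\label{d1}
The diversity $\lambda_\alpha\in[0,\infty]$ is the least constant such that
\begin{equation}\label{div}
\sum_{j=1}^N\|Y_j(\tau)w\|^2\le\lambda_\alpha\,
\Big\|\sum_{j=1}^NY_j(\tau)w\Big\|^{2\alpha}\|w\|^{2-2\alpha}
\end{equation}
for all $\tau>0$ and $w\in\mathcal H$.
\end{definition}

\begin{remark}
For $\alpha=1$ and up to normalization, \eqref{div} is the inequality used in
\cite{wan}. A smaller $\alpha$ allows more cancellation among the local
updates. The definition involves only bounded operators, and it mentions
neither $H$ nor the schedule. Letting $\tau\to\infty$ shows that
$\lambda_\alpha\ge N^{-\beta}$.
\end{remark}

\subsection{Results of $\err_n$}

\begin{theorem}\label{t1}
There is a constant $C$, depending only on $\alpha$ and the schedule, such that
the following hold.
\begin{enumerate}
\item[(i)] If $1/2<\alpha\le1$, then $\err_n\le C\lambda_\alpha n^{-\beta}$
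for all $n\ge1$.
\item[(ii)] If $1/2<\alpha<1$, then
$\lambda_\alpha\le C\big(1+\sup_{n\ge1}n^\beta\err_n\big)$.
\end{enumerate}
The proof is in Appendix~\ref{pt1}.
\end{theorem}

For $\alpha<1$, the quantities $\lambda_\alpha$ and $1+\sup_nn^\beta\err_n$
are therefore equal up to a constant factor. The role of accumulation can be
seen from the effective generator $Y(\tau)/\tau$, which tends to $H$ as
$\tau\to0$. Its derivative in $\tau$ is controlled by
$\tau^{-2}\sum_jY_j^2$. Inequality \eqref{div} bounds this sum in terms of $Y$
at the \emph{same} $\tau$. The resolvent of the effective generator then moves
at speed $O(\tau^{2\alpha-2})$, which is integrable exactly when $\alpha>1/2$.

\section{Design principle for product formulas}

\subsection{Two sub-conditions}

We now split \eqref{div} into a regularity condition and a condition on the
form domains.

\begin{definition}
Condition (W$_\alpha$) holds with constant $\omega$ if
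\begin{equation}\label{weak}
\sum_j\|\one(A_j>a)z\|^2\le\omega\,a^{-2\alpha}\|Hz\|^{2\alpha}\|z\|^{2-2\alpha}
\qquad(a>0,\ z\in\dom H).
\end{equation}
\end{definition}

\begin{definition}
Put
\begin{equation}
\mathcal K_j(\tau,w)=\inf_{v\in V_j}\big\{\|w-v\|^2+\tau\|A_j^{1/2}v\|^2\big\},
\qquad
\mathcal K(\tau,w)=\inf_{v\in V}\big\{\|w-v\|^2+\tau\|H^{1/2}v\|^2\big\}.
\end{equation}
Condition (S) holds if $\mathcal K(\tau,w)\le\kappa\sum_j\mathcal K_j(\tau,w)$
for some $\kappa$ and all $\tau>0$, $w\in\mathcal H$.
\end{definition}

\begin{remark}\label{rweak}
Condition (D$_\alpha$) implies (W$_\alpha$), by Chebyshev's inequality and
\eqref{moment}. Conversely, (W$_\alpha$) implies (D$_{\alpha'}$) for every
$\alpha'<\alpha$. To see this, let $P_k$ and $E_l$ be the spectral projections
of $A_j$ on $[2^k,2^{k+1})$ and of $H$ on $[2^l,2^{l+1})$. Then
$\|P_kE_l\|\le C\min\{1,2^{-\alpha(k-l)}\}$. So
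$2^{\alpha'(k-l)}\|P_kE_l\|$ is dominated by a summable function of $k-l$, and
Young's convolution inequality applies.
\end{remark}

Condition (S) says that a model close to a low-loss model of each client is
also close to a single model with low loss for all of them. By the closed graph
theorem, it depends only on the spaces $V_1,\dots,V_N$.

\begin{theorem}\label{t2}
Let $1/2<\alpha<1$ and fix a schedule. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda_\alpha<\infty$, or equivalently $\err_n=O(n^{-\beta})$.
\item[(b)] (W$_\alpha$) and (S) hold.
\item[(c)] (W$_\alpha$) holds, and
$\sup_{0<t\le t_0}\|T(t/n)^n-e^{-tH}\|\to0$ for some $t_0>0$.
\end{enumerate}
The proof is in Appendix~\ref{pt2}.
\end{theorem}

Under (D$_\alpha$), condition (S) is thus the exact missing hypothesis.
Moreover, uniform convergence at any speed already implies the speed
$n^{-\beta}$.

\subsection{The domain condition alone}

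It remains to decide whether (S) follows from (D$_\alpha$). For $m\ge1$, let
$e_0,\dots,e_m$ be the standard basis of $\mathbb C^{m+1}$. Put $a_k=m2^k$ and
$u=(m+1)^{-1/2}\sum_{k=0}^me_k$, and define
\begin{equation}\label{blocks}
A^{(m)}=\operatorname{diag}(0,a_1,\dots,a_m),\qquad B^{(m)}=a_m\,uu^* .
\end{equation}

\begin{theorem}\label{t3}
Let $A_1=\bigoplus_mA^{(m)}$ and $A_2=\bigoplus_mB^{(m)}$. Their form sum $H$
is densely defined and has compact resolvent, and (D$_\alpha$) holds for every
$\alpha\in(1/2,1)$. However, for every schedule,
\begin{equation}
\|T(t/n)^n-e^{-tH}\|\ge1\qquad\text{for all }t>0\text{ and }n\ge1 .
\end{equation}
This remains true if the exponentials in $T$ are replaced by any Borel
functions $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$. The proof is in
Appendix~\ref{pt3}.
\end{theorem}

The last sentence covers all Kato functions, so the answer to the first
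question is negative for the whole Trotter--Kato family. In \eqref{blocks},
the second client penalizes the sum of the coordinates. Starting from $e_0$, it
can correct this sum by a small change in each coordinate, and the first client
then erases most of that change. One round therefore hardly moves $e_0$. Under
$H$ both penalties act together, and $e_0$ decays quickly.

\subsection{A sufficient test}

\begin{theorem}\label{t4}
\begin{enumerate}
\item[(i)] (D$_1$) implies (S) and $\lambda_1<\infty$.
\item[(ii)] Suppose that self-adjoint operators $\tilde A_j\ge I$ satisfy
(D$_1$), and that their form domains obey $\tilde V_j\supseteq V_j$ and
$\bigcap_j\tilde V_j=V$. Then $A_1,\dots,A_N$ satisfy (S). If they also
satisfy (D$_\alpha$), then $\err_n=O(n^{-\beta})$.
\end{enumerate}
The proof is in Appendix~\ref{pt4}.
\end{theorem}

Part (i) shows that, in the present model, the step taken in \cite{wan} is
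valid after a change of constant. With Theorem~\ref{t1}, it recovers the rate
of \cite{ittz}. If $V_1\subseteq V_j$ for all $j$, part (ii) applies with
$\tilde A_1=A_1$ and $\tilde A_j=I$ for $j\ge2$. This recovers the exponential
case of \cite{inz}.

\subsection{Choice of schedule and number of rounds}

By Theorem~\ref{t1}, accuracy $\epsilon$ is reached after
$\lceil(C\lambda_\alpha/\epsilon)^{1/\beta}\rceil$ rounds, whatever the time
horizon and the norms of the operators. Since $\lambda_\alpha$ does not depend
on the schedule, a rate $n^{-\beta}$ with $\beta<1$ holds either for all
schedules or for none. Below first order, reordering the clients, symmetrizing
the product or running the clients in parallel changes only the constant.

\section{An example}

We give a pair to which Theorem~\ref{t4} applies, while the hypotheses of
\cite{ittz} and \cite{inz} fail. On $L^2(\mathbb R^3)$, let
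\begin{equation}
A_1=1-\Delta,\qquad A_2=1+|x|^2+|x|^{-3/2}.
\end{equation}
Neither form domain contains the other. The ground state of $H$ is continuous
and strictly positive \cite{simonsemi}. It is thus not in $\dom A_2$, and
(D$_1$) fails.

Take $\tilde A_1=A_1$ and $\tilde A_2=1+|x|^2$. Their sum $\tilde H$ is the
harmonic oscillator, which is self-adjoint on the intersection of the domains.
The Heinz inequality and the fractional Hardy inequality \cite{herbst} give
\begin{equation}\label{hardy}
\|\tilde A_j^sv\|\le C\|\tilde H^sv\|\quad(0\le s\le1),\qquad
\||x|^{-2s}v\|\le C_s\|\tilde H^sv\|\quad(0\le s<3/4).
\end{equation}
In particular, $H$ and $\tilde H$ have the same form domain. Let
$3/4\le\alpha<1$, $s=1-\alpha$, $z\in\dom H$ and $v\in V$. The Heinz
inequality gives $\|H^sv\|\le C\|\tilde H^sv\|$. Splitting
$|x|^{-3/2}=|x|^{-2s}|x|^{2s-3/2}$, we get
\begin{equation}
|\ip{\tilde H^{1/2}v}{\tilde H^{1/2}z}|
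\le|\ip{v}{Hz}|+\int|x|^{-3/2}|vz|
\le C\|\tilde H^sv\|\big(\|H^\alpha z\|+\|\tilde H^{\alpha-1/4}z\|\big).
\end{equation}
Hence
$\|\tilde H^\alpha z\|\le C(\|H^\alpha z\|+\|\tilde H^{\alpha-1/4}z\|)$.
Using this first for $\alpha=3/4$ and then for larger $\alpha$ yields
$\|\tilde H^\alpha z\|\le C\|H^\alpha z\|$. Since $\dom H$ is a core for
$H^\alpha$, \eqref{hardy} now gives (D$_\alpha$). Therefore
$\err_n=O(n^{-\beta})$ for every $\beta<1$.

\section{Conclusion}

In this paper, we applied the diversity bound for accumulated gradients to the
Trotter product formula. Its H\"older form characterizes every operator-norm
rate $n^{-\beta}$ with $0<\beta<1$. The fractional domain condition gives this
rate exactly when the form domains satisfy (S), and by itself it does not even
give norm convergence. At the endpoint $\beta=1$ we proved sufficiency only,
and we do not characterize the rate $n^{-1}$.

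\appendices

\section{Preparations}

\subsection{Shorthand notations}

The argument $\tau$ is omitted when it is fixed. We write
\begin{equation}
D=I-T,\qquad R=(I+\tau H)^{-1},\qquad K=\tau HR=I-R,
\end{equation}
\begin{equation}
[x]^2=\sum_j\|Y_jx\|^2,\qquad |x|_Y^2=\ip{x}{Yx}.
\end{equation}
Since $0\le Y_j\le I$, we have $[x]\le|x|_Y$ and $\|Yx\|\le\sqrt N[x]$.

For a factor $e^{-U}$ of the schedule, put $Z=I-e^{-U}$. When one product is
applied to $x$, its intermediate vectors are $x_0=x$ and
$x_l=e^{-U_l}x_{l-1}$, and its updates are $g_l=Z_lx_{l-1}$. The symbol
$\wsum$ stands for $\sum_\nu p_\nu\sum_l$, so that $Dx=\wsum g$.

The positive constants $c$ and $C$ may change from line to line. They depend
only on $\alpha$ and the schedule. In Appendices~\ref{pt2} and \ref{pt4} they
may also depend on the operators. They never depend on $\tau$, $r$, $n$ or the
vectors.

\subsection{Known facts}

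For $u\ge0$, and for a nonnegative self-adjoint $S$ with $0\le\gamma\le1$,
\begin{equation}\label{scalar}
\frac{u}{1+u}\le1-e^{-u}\le\min\Big\{u,\frac{2u}{1+u}\Big\},
\end{equation}
\begin{equation}\label{moment}
\|S^\gamma x\|\le\|Sx\|^\gamma\|x\|^{1-\gamma}.
\end{equation}
Minimizing the quadratic forms gives $\mathcal K(\tau,x)=\ip{x}{Kx}$ and
$\mathcal K_j(\tau,x)=\ip{x}{\tau A_j(I+\tau A_j)^{-1}x}$. By \eqref{scalar},
condition (S) is therefore equivalent to
\begin{equation}\label{Sop}
K\le\kappa'Y\qquad\text{for some }\kappa'\text{ and all }\tau>0 .
\end{equation}
We also use the monotone convergence theorem for forms \cite{simon}. If closed
nonnegative forms increase pointwise, and their supremum is finite on a dense
subspace, then their operators converge in the strong resolvent sense to the
operator of the supremum.

\subsection{Two lemmas for one round}

\begin{lemma}\label{l1}
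For all $x,y\in\mathcal H$,
\begin{equation}\label{round}
\|x\|^2-\|Tx\|^2\ge c|x|_Y^2,\qquad
|\ip{y}{(D-Y)x}|\le C[x][y],\qquad
[x]^2\le C\wsum\|g\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{sector}
\re\ip{x}{Dx}\ge c|x|_Y^2,\qquad|\ip{y}{Dx}|\le C|x|_Y|y|_Y .
\end{equation}
\end{lemma}

\textbf{Proof:}
A factor belonging to client $j$ has $Z=I-(I-Y_j)^\theta$. By the spectral
theorem,
\begin{equation}\label{ZY}
cY_j\le Z\le CY_j,\qquad-CY_j^2\le Z-\theta Y_j\le CY_j^2,
\end{equation}
and these operators commute.

In one product, put $d_l=\|Z_l^{1/2}x_{l-1}\|$. Since $0\le Z_l\le I$, we have
$\|x_{l-1}\|^2-\|x_l\|^2\ge d_l^2$ and $\|g_l\|\le d_l$. From
$x=x_{l-1}+\sum_{i<l}g_i$ we obtain
\begin{equation}
\|Z_l^{1/2}x\|\le\sum_{i\le l}d_i,\qquad\|Z_lx\|\le\sum_{i\le l}\|g_i\| .
\end{equation}
Every client occurs in some product. So \eqref{ZY} gives
$|x|_Y^2\le C\wsum d_l^2$ and the third claim. Convexity of the squared norm
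gives $\|x\|^2-\|Tx\|^2\ge\wsum d_l^2$, which proves the first claim.

For the second claim, expand each product $\prod_l(I-Z_l)$. By
\eqref{consistent}, $D-Y$ equals $\wsum(Z-\theta Y_j)$ plus finitely many terms
$\pm p_\nu Z_kXZ_l$ with $\|X\|\le1$. Each term is bounded as required by
\eqref{ZY}. Finally, \eqref{sector} follows from \eqref{round}, the bound
$[x]\le|x|_Y$ and the identity
\begin{equation}\label{energy}
2\re\ip{x}{Dx}=\|x\|^2-\|Tx\|^2+\|Dx\|^2 .
\end{equation}

\begin{lemma}\label{l2}
Let $q$ be a seminorm, and let $M_0,M_1$ be bounded operators such that
$|\ip{d}{M_1d}|\ge c\,q(d)^2$ and $|\ip{y}{(M_0-M_1)x}|\le Cq(x)q(y)$ for all
$d,x,y$. If $M_1v=M_0x$, then $q(v)\le(1+C/c)q(x)$.
\end{lemma}

\textbf{Proof:}
The vector $d=v-x$ satisfies $M_1d=(M_0-M_1)x$. Pairing with $d$ gives
$c\,q(d)^2\le Cq(x)q(d)$.

\section{Lemma \ref{l3}}

\begin{lemma}\label{l3}
For all $\tau>0$ and $n\ge1$,
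$\|e^{-nY(\tau)}-e^{-n\tau H}\|\le\beta^{-2}\lambda_\alpha n^{-\beta}$.
\end{lemma}

\textbf{Proof:}
The operator $G(\sigma)=Y(\sigma)/\sigma$ is continuously differentiable in
norm for $\sigma>0$. For $u\ge0$,
\begin{equation}
0\le1-e^{-u}-ue^{-u}=(1-e^{-u})^2-e^{-u}(u-1+e^{-u})\le(1-e^{-u})^2 .
\end{equation}
Therefore
\begin{equation}\label{drift}
0\le-G'(\sigma)\le\sigma^{-2}\sum_jY_j(\sigma)^2 .
\end{equation}

Let $|\arg\zeta|=\pi/4$. Then $|a-\zeta|\ge\max\{a,|\zeta|\}/\sqrt2$ for
$a\ge0$. For a unit vector $h$ and $x=(G(\sigma)-\zeta)^{-1}h$, it follows that
\begin{equation}
-\ip{x}{G'(\sigma)x}
\overset{\textcircled{1}}{\le}
\lambda_\alpha\sigma^{2\alpha-2}\|G(\sigma)x\|^{2\alpha}\|x\|^{2-2\alpha}
\le2\lambda_\alpha(\sigma|\zeta|)^{\beta-1},
\end{equation}
where $\textcircled{1}$ combines \eqref{drift} with \eqref{div}. The same bound
holds for $\bar\zeta$. The Cauchy--Schwarz inequality for the form of $-G'$
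then gives
\begin{equation}
\Big\|\frac{d}{d\sigma}(G(\sigma)-\zeta)^{-1}\Big\|
=\|(G-\zeta)^{-1}G'(G-\zeta)^{-1}\|
\le2\lambda_\alpha(\sigma|\zeta|)^{\beta-1}.
\end{equation}

As $\sigma\downarrow0$, the forms of $G(\sigma)$ increase to the form of $H$,
so the resolvents converge strongly. Integrating in $\sigma$, we get
\begin{equation}
\|(G(\tau)-\zeta)^{-1}-(H-\zeta)^{-1}\|
\le2\beta^{-1}\lambda_\alpha\tau^\beta|\zeta|^{\beta-1}.
\end{equation}
Put $t=n\tau$. Cauchy's formula along the rays $|\arg\zeta|=\pi/4$ yields
\begin{equation}
\|e^{-tG(\tau)}-e^{-tH}\|
\le\frac{2\lambda_\alpha\tau^\beta}{\pi\beta}
\int_0^\infty e^{-t\rho/\sqrt2}\rho^{\beta-1}d\rho
=\frac{2^{1+\beta/2}\Gamma(1+\beta)}{\pi\beta^2}\lambda_\alpha n^{-\beta}.
\end{equation}
Since $\Gamma(1+\beta)\le1$ and $2\sqrt2<\pi$, the lemma follows.

\section{Lemma \ref{l4}}

\begin{lemma}\label{l4}
For all $\tau>0$ and $n\ge1$, $\|T^n-e^{-nY}\|\le C\lambda_\alpha n^{-\beta}$.
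\end{lemma}

\textbf{Proof:}
Put $F=e^{-Y}$. Since $0\le F-I+Y\le Y^2/2$, Lemma~\ref{l1} gives
\begin{equation}\label{TF}
|\ip{y}{(T-F)x}|\le C[x][y].
\end{equation}
For a unit vector $x$ and $w=\ip{x}{Tx}$, Lemma~\ref{l1} also gives
\begin{equation}\label{numrange}
c|x|_Y^2\le1-|w|\le|1-w|\le C|x|_Y^2 .
\end{equation}
So there is $M\ge1$, depending only on the schedule, such that the numerical
ranges of $T$ and $F$ lie in the compact convex set
$\Omega_M=\{w:|1-w|\le M(1-|w|)\}$. Both operators have norm less than $1$.
Their spectra are thus inside the contour $\partial\Omega_{2M}$.

Let $\zeta\in\partial\Omega_{2M}\setminus\{1\}$ and $w\in\Omega_M$. Then
$|1-w|\le M(1-|\zeta|)+M|\zeta-w|=\frac12|1-\zeta|+M|\zeta-w|$. Together with
$|1-\zeta|\le|1-w|+|\zeta-w|$, this yields
\begin{equation}\label{stolz}
|1-\zeta|+|1-w|\le(4M+3)|\zeta-w| .
\end{equation}
We use \eqref{stolz} twice. With \eqref{numrange}, it gives
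\begin{equation}\label{coerc}
|\ip{d}{(\zeta-T)d}|\ge c|d|_Y^2\ge c[d]^2\qquad(d\in\mathcal H).
\end{equation}
With $w=e^{-a}$ for $0\le a\le N$, it gives $\|Y(\zeta-F)^{-1}\|\le C$ and
$\|(\zeta-F)^{-1}\|\le C/|1-\zeta|$.

For unit vectors $h$ and $h'$, put
\begin{equation}
x=(\zeta-F)^{-1}h,\qquad x'=(\bar\zeta-F)^{-1}h',\qquad v=(\zeta-T)^{-1}h .
\end{equation}
By \eqref{div}, both $[x]^2$ and $[x']^2$ are at most
$C\lambda_\alpha|1-\zeta|^{\beta-1}$. Hence
\begin{equation}
|\ip{h'}{v-x}|=|\ip{x'}{(T-F)v}|\le C[x'][v]
\overset{\textcircled{1}}{\le}C[x'][x]
\le C\lambda_\alpha|1-\zeta|^{\beta-1},
\end{equation}
where $\textcircled{1}$ is Lemma~\ref{l2} with \eqref{TF} and \eqref{coerc}.
This bounds the difference of the two resolvents.

On the contour, $|\zeta|^n\le e^{-n|1-\zeta|/(2M)}$. By convexity, the part of
the contour within distance $\rho$ of $1$ has length at most $2\pi\rho$. The
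function $e^{-n\rho/(2M)}\rho^{\beta-1}$ is decreasing, so Cauchy's formula
gives
\begin{equation}
\|T^n-F^n\|\le C\lambda_\alpha\int_0^\infty e^{-n\rho/(2M)}\rho^{\beta-1}d\rho
\le C\lambda_\alpha n^{-\beta}.
\end{equation}

\section{Lemmas \ref{l5} and \ref{l6}}

For $r>0$, define
\begin{equation}
\varepsilon_k(\tau)=\|T^k-e^{-k\tau H}\|,\qquad
\delta(\tau,r)=r\|(r+D)^{-1}-(r+\tau H)^{-1}\| .
\end{equation}
Both quantities are at most $2$. The first lemma is the usual passage from
powers to resolvents, as in \cite{it}.

\begin{lemma}\label{l5}
We have
\begin{equation}\label{abel}
\delta(\tau,r)\le r+\sum_{k\ge1}r(1+r)^{-k-1}\varepsilon_k(\tau).
\end{equation}
If $\beta<1$ and $\Lambda=1+\sup_nn^\beta\err_n$, then
$\delta(\tau,r)\le C\Lambda r^\beta$ for all $\tau,r>0$.
\end{lemma}

\textbf{Proof:}
Apply $(r+I-X)^{-1}=\sum_{k\ge0}(1+r)^{-k-1}X^k$ to $X=T$ and
$X=e^{-\tau H}$. By \eqref{scalar}, for $u>0$,
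\begin{equation}
0\le\frac1{r+1-e^{-u}}-\frac1{r+u}\le\frac1{1-e^{-u}}-\frac1u\le1 .
\end{equation}
This proves \eqref{abel}. For $r\le1$, the terms with $k\le1/r$ contribute at
most $\Lambda r^\beta/(1-\beta)$, and the other terms at most
$\Lambda r^\beta$. For $r>1$, use $\delta\le2$.

\begin{lemma}\label{l6}
Let $r>0$, $x=(r+D)^{-1}h$ and $z=(r+\tau H)^{-1}h$. Then
\begin{equation}
\sum_j\|\one(\tau A_j>1)z\|^2\le C\re\ip{h}{x-z},\qquad
[x]^2\le C\big(\re\ip{h}{x-z}+[z]^2\big).
\end{equation}
\end{lemma}

\textbf{Proof:}
Apply the schedule to $x$. For each factor, put
$\Theta=2\tanh(U/2)=2Z(I+e^{-U})^{-1}$. This operator is bounded and
invertible, and it satisfies $\Theta\le U$ and $\Theta\le2Z\le2I$. Moreover,
\begin{equation}
\|x_{l-1}\|^2-\|x_l\|^2=\ip{x_{l-1}}{(I-e^{-2U_l})x_{l-1}}
=2\|\Theta_l^{-1/2}g_l\|^2 .
\end{equation}
By \eqref{energy} and convexity of the squared norm,
\begin{equation}\label{e1}
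\re\ip{h}{x}\ge r\|x\|^2+\wsum\|\Theta^{-1/2}g\|^2 .
\end{equation}
The real number $\ip{z}{h}$ can be computed from $h=rx+\wsum g$, or from
$h=(r+\tau H)z$ and \eqref{consistent}:
\begin{align}
\ip{z}{h}&=r\re\ip{z}{x}+\wsum\re\ip{z}{g},\label{e2}\\
\ip{z}{h}&=r\|z\|^2+\wsum\|U^{1/2}z\|^2 .\label{e3}
\end{align}
Add \eqref{e1} and \eqref{e3}, subtract twice \eqref{e2}, and complete the
squares. The result is
\begin{equation}\label{gap}
\re\ip{h}{x-z}\ge r\|x-z\|^2+\wsum\|\Theta^{-1/2}(g-\Theta z)\|^2
+\wsum\|(U-\Theta)^{1/2}z\|^2 .
\end{equation}

The function $u-2\tanh(u/2)$ is positive and increasing for $u>0$. So the last
sum in \eqref{gap} dominates $c\sum_j\|\one(\tau A_j>1)z\|^2$, which is the
first claim. The other sum dominates $\frac12\wsum\|g-\Theta z\|^2$, and
$\|\Theta z\|\le2\|Zz\|\le C[z]$ by \eqref{ZY}. This bounds $\wsum\|g\|^2$,
and the second claim follows from \eqref{round}.

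\section{Lemma \ref{l7}}

Put $\chi(u)=u-1+e^{-u}$. For $z\in V$ and $x\in\mathcal H$, define
\begin{equation}
\Phi(z)=\tau\|H^{1/2}z\|^2-|z|_Y^2=\sum_j\|\chi(\tau A_j)^{1/2}z\|^2,\qquad
Q(x)^2=\|Kx\|^2+\Phi(Rx).
\end{equation}
Then $Q$ is a Hilbert norm. Comparing derivatives shows that
$(1-e^{-u})^2\le2\chi(u)\le u^2$. In particular, $[z]^2\le2\Phi(z)$.

\begin{lemma}\label{l7}
For all $x,y\in\mathcal H$,
\begin{equation}\label{Q1}
[x]\le CQ(x),\qquad Q(x)^2\le\ip{x}{Kx},\qquad
|\ip{y}{(K-Y)x}|\le CQ(x)Q(y).
\end{equation}
If $\alpha<1$ and (W$_\alpha$) holds with constant $\omega$, then for
$z\in\dom H$ and $x\in\mathcal H$,
\begin{equation}\label{Q2}
\Phi(z)\le C\omega\|\tau Hz\|^{2\alpha}\|z\|^{2-2\alpha},\qquad
Q(x)^2\le C(1+\omega)\|Kx\|^{2\alpha}\|x\|^{2-2\alpha}.
\end{equation}
If $\sum_j\|A_jz\|^2\le\omega\|Hz\|^2$ on $\dom H$, then \eqref{Q2} holds with
$\alpha=1$.
\end{lemma}

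\textbf{Proof:}
Since $x=Rx+Kx$, we have $[x]\le\sqrt{2\Phi(Rx)}+\sqrt N\|Kx\|$. From
$K^2+\tau HR^2=K$ we get $Q(x)^2=\ip{x}{Kx}-|Rx|_Y^2$. These are the first two
claims. The last identity also gives
\begin{equation}
\ip{x}{(K-Y)x}=Q(x)^2-2\re\ip{Kx}{YRx}-|Kx|_Y^2 .
\end{equation}
Here $\|Kx\|\le Q(x)$, $\|YRx\|\le\sqrt{2N}Q(x)$ and $\|Y\|\le N$. So the
Hermitian form of $K-Y$ is bounded in modulus by $CQ^2$, and polarization
gives the third claim.

Next, $\chi(u)=\int_0^u(1-e^{-s})ds$. By \eqref{weak},
\begin{equation}
\Phi(z)=\int_0^\infty(1-e^{-s})\sum_j\|\one(\tau A_j>s)z\|^2ds
\le\omega\|\tau Hz\|^{2\alpha}\|z\|^{2-2\alpha}
\int_0^\infty\frac{1-e^{-s}}{s^{2\alpha}}ds .
\end{equation}
The integral is finite because $1<2\alpha<2$. For $\alpha=1$, use
$\chi(u)\le u^2/2$ instead. The bound on $Q$ follows from $\tau HRx=Kx$ and
$\|R\|,\|K\|\le1$.

\section{Proof of Theorem \ref{t1}}\label{pt1}

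Part (i) is the sum of Lemmas~\ref{l3} and \ref{l4}.

For part (ii), let $\Lambda=1+\sup_nn^\beta\err_n$ be finite. With $x$ and $z$
as in Lemma~\ref{l6}, Lemma~\ref{l5} gives
\begin{equation}\label{small}
\re\ip{h}{x-z}\le C\Lambda r^{\beta-1}\|h\|^2
\qquad(\tau,r>0,\ h\in\mathcal H).
\end{equation}

Firstly, take any nonzero $z\in\dom H$. Put $r=\tau\|Hz\|/\|z\|$ and
$h=(r+\tau H)z$, so that $\|h\|\le2\tau\|Hz\|$. Lemma~\ref{l6} and
\eqref{small} give
\begin{equation}\label{getW}
\sum_j\|\one(A_j>1/\tau)z\|^2
\le C\Lambda\tau^{2\alpha}\|Hz\|^{2\alpha}\|z\|^{2-2\alpha}.
\end{equation}
As $\tau$ is arbitrary, (W$_\alpha$) holds with $\omega=C\Lambda$.

Secondly, take any nonzero $v\in\mathcal H$. Put $r=\|Yv\|/\|v\|$ and
$h=(r+Y)v$, and define $x$ and $z$ from this $h$. Then
$\|\tau Hz\|\le\|h\|$ and $\|z\|\le\|h\|/r$. So \eqref{Q2} gives
$[z]^2\le2\Phi(z)\le C\Lambda r^{\beta-1}\|h\|^2$. Therefore
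\begin{equation}
[v]^2\overset{\textcircled{1}}{\le}C[x]^2
\overset{\textcircled{2}}{\le}C\Lambda r^{\beta-1}\|h\|^2
\overset{\textcircled{3}}{\le}C\Lambda\|Yv\|^{2\alpha}\|v\|^{2-2\alpha}.
\end{equation}
Here $\textcircled{1}$ is Lemma~\ref{l2} with $M_1=r+Y$, $M_0=r+D$ and
$q=[\cdot]$. Step $\textcircled{2}$ uses Lemma~\ref{l6} and \eqref{small}, and
$\textcircled{3}$ uses $\|h\|\le2\|Yv\|$. Hence $\lambda_\alpha\le C\Lambda$.

\section{Proof of Theorem \ref{t2}}\label{pt2}

\subsection{(a) implies (c)}
Theorem~\ref{t1}(i) gives uniform convergence, and \eqref{getW} gives
(W$_\alpha$).

\subsection{(b) implies (a)}
For $v\ne0$, put $r=\|Yv\|/\|v\|$, $h=(r+Y)v$ and $x=(r+K)^{-1}h$. By
\eqref{Sop} and \eqref{Q1}, Lemma~\ref{l2} applies with $M_1=r+Y$, $M_0=r+K$
and $q=Q$. Since $\|Kx\|\le\|h\|$ and $\|x\|\le\|h\|/r$, \eqref{Q2} gives
\begin{equation}\label{inherit}
[v]^2\le CQ(v)^2\le CQ(x)^2\le Cr^{\beta-1}\|h\|^2
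\le C\|Yv\|^{2\alpha}\|v\|^{2-2\alpha}.
\end{equation}

\subsection{(c) implies (b)}
For $0<r\le1$, put $K_r=r\tau H(r+\tau H)^{-1}$ and define the norm $k_r$ by
\begin{equation}\label{kr}
k_r(x)^2=\ip{x}{K_rx}
=\min_{y\in V}\big\{\tau\|H^{1/2}y\|^2+r\|x-y\|^2\big\}.
\end{equation}
Then $K_1=K$, $K_r\le rI$ and $rK\le K_r\le K$. By \eqref{Sop}, we must prove
that $k_1(x)\le C|x|_Y$. We derive one estimate from the resolvent error and
one from (W$_\alpha$), and then combine them.

\emph{Step 1: slow growth in $r$.}
Let $v=r(r+D)^{-1}x$, so that $Dv=r(x-v)$. By \eqref{sector},
\begin{equation}
c|v|_Y^2\le r\|x-v\|^2+\re\ip{v}{Dv}=\re\ip{x}{Dv}\le C|x|_Y|v|_Y .
\end{equation}
Hence $\re\ip{x}{Dv}\le C_0^2|x|_Y^2$, where $C_0$ depends only on the
schedule. Now $Dv=rx-r^2(r+D)^{-1}x$ and $K_rx=rx-r^2(r+\tau H)^{-1}x$. Thus
\begin{equation}\label{almost}
k_r(x)^2\le C_0^2|x|_Y^2+r\delta(\tau,r)\|x\|^2\qquad(x\in\mathcal H).
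\end{equation}

Suppose that $\delta(\tau,r)\le\eta$ with $0<\eta<1$. Let $y$ be the minimizer
in \eqref{kr} for $k_{\eta r}(x)$. Both $k_r(y)$ and $|y|_Y$ are at most
$\sqrt\tau\|H^{1/2}y\|\le k_{\eta r}(x)$. Also
$\sqrt{\eta r}\|x-y\|\le k_{\eta r}(x)$. Applying \eqref{almost} to $x-y$, we
get
\begin{equation}
k_r(x)\le k_r(y)+C_0(|x|_Y+|y|_Y)+\sqrt{\eta r}\|x-y\|
\le C_0|x|_Y+(C_0+2)k_{\eta r}(x).
\end{equation}
With $C_1=C_0+2$, which does not depend on $\eta$, this gives
\begin{equation}\label{slow}
|x|_Y+k_r(x)\le C_1\big(|x|_Y+k_{\eta r}(x)\big)
\qquad\text{whenever }\delta(\tau,r)\le\eta .
\end{equation}

\emph{Step 2: decay for small $r$.}
Put $\gamma=1/2+\beta/4<\alpha$. Split any $z$ into the spectral pieces
$z_i=\one(2^{-i-1}<K\le2^{-i})z$, $i\ge0$. By \eqref{Q2},
\begin{equation}
Q(z)\le\sum_iQ(z_i)\le C\sum_i2^{-i\alpha}\|z_i\|\le C\|K^\gamma z\| .
\end{equation}
Take $z=K^{-1}K_rx$. The operators $K_r\le K$ commute, so
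\begin{equation}
\|K^\gamma z\|\le\|K_r^\gamma x\|\le r^{\beta/4}k_r(x),\qquad
\ip{z}{Kz}\le k_r(x)^2 .
\end{equation}
By \eqref{Q1}, $Y\le CK$ and $Q(x)\le k_1(x)$. Therefore
\begin{equation}
k_r(x)^2=\ip{x}{Kz}\le|x|_Y|z|_Y+CQ(x)Q(z)
\le C\big(|x|_Y+r^{\beta/4}k_1(x)\big)k_r(x).
\end{equation}
So there is $C_2$ such that
\begin{equation}\label{fast}
k_r(x)\le C_2\big(|x|_Y+r^{\beta/4}k_1(x)\big)\qquad(0<r\le1,\ \tau>0).
\end{equation}

\emph{Step 3: combination.}
Fix $\eta\in(0,1)$ with $C_1\eta^{\beta/4}\le1/2$. By (c), the numbers
$\bar\varepsilon_k=\limsup_{\tau\to0}\varepsilon_k(\tau)$ tend to $0$. By
\eqref{abel} and the reverse Fatou lemma,
\begin{equation}
\limsup_{\tau\to0}\delta(\tau,r)
\le r+\sum_{k\ge1}r(1+r)^{-k-1}\bar\varepsilon_k .
\end{equation}
The right side tends to $0$ as $r\to0$. Choose $r_0\le1$ such that it is less
than $\eta$ for all $r\le r_0$. Next choose $m$ with
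$C_2r_0^{-1/2}2^{-m}\le1/2$. Finally choose $\tau_0>0$ such that
$\delta(\tau,\eta^ir_0)\le\eta$ for all $0\le i<m$ and $\tau\le\tau_0$.

For these $\tau$, use \eqref{slow} $m$ times and then \eqref{fast}:
\begin{align}
k_1(x)\le r_0^{-1/2}k_{r_0}(x)
&\le r_0^{-1/2}C_1^m\big(|x|_Y+k_{\eta^mr_0}(x)\big)\notag\\
&\le r_0^{-1/2}C_1^m(1+C_2)|x|_Y+\tfrac12k_1(x).
\end{align}
This proves \eqref{Sop} for $\tau\le\tau_0$. For $\tau>\tau_0$, it follows from
$K\le I$ and $Y\ge(1-e^{-\tau_0})I$.

\section{Proof of Theorem \ref{t3}}\label{pt3}

Fix $m$, and write $A$, $B$ and $H=A+B$ for the blocks in \eqref{blocks}. Put
$s=1-\alpha\in(0,1/2)$.

\emph{Step 1: the domain condition.}
For $1\le k\le m$, the vector $y_k=e_k-e_0$ is orthogonal to $u$. Hence
$Hy_k=a_ke_k$. Put $\phi_k=a_k^{-s}H^sy_k$. For $x=\sum_kx_ke_k$,
\begin{equation}
|\ip{\phi_k}{H^\alpha x}|=a_k^{-s}|\ip{Hy_k}{x}|=a_k^\alpha|x_k| .
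\end{equation}
By \eqref{moment}, $\|H^{2s}y_l\|\le\sqrt2a_l^{2s}$. So for $l\le k$,
\begin{equation}
|\ip{\phi_k}{\phi_l}|\le(a_ka_l)^{-s}\|y_k\|\,\|H^{2s}y_l\|
\le2\cdot2^{-s(k-l)} .
\end{equation}
The Gram matrix of the $\phi_k$ thus has absolute row sums, and hence norm, at
most $b_s=2(2^s+1)/(2^s-1)$. It follows that
\begin{equation}\label{Abound}
\|A^\alpha x\|^2=\sum_{k=1}^m|\ip{\phi_k}{H^\alpha x}|^2
\le b_s\|H^\alpha x\|^2 .
\end{equation}
Since $B/a_m$ is a projection, $\|A\|=a_m$ and $\|H\|\le2a_m$, we also have
\begin{equation}\label{Bbound}
\|B^\alpha x\|=a_m^{-s}\|Bx\|\le a_m^{-s}(\|Hx\|+\|Ax\|)
\le2^s\|H^\alpha x\|+\|A^\alpha x\| .
\end{equation}
The form sum of $A_1$ and $A_2$ is the direct sum of the blocks
$A^{(m)}+B^{(m)}$, so it is densely defined. The constants in \eqref{Abound}
and \eqref{Bbound} do not depend on $m$. Summing the squared bounds over $m$
proves (D$_\alpha$).

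\emph{Step 2: the exact evolution is fast.}
By the Cauchy--Schwarz inequality,
\begin{equation}
|x_0|^2\le\Big(\sqrt{m+1}\,|\ip{u}{x}|+\sum_{k=1}^m|x_k|\Big)^2
\le\Big(\frac{m+1}{a_m}+\sum_{k=1}^m\frac1{a_k}\Big)\ip{x}{Hx}
\le\frac2m\ip{x}{Hx}.
\end{equation}
Also $\sum_{k\ge1}|x_k|^2\le\ip{x}{Hx}/(2m)$. So $H\ge(m/3)I$ on block $m$.
The form sum therefore has compact resolvent, and
$\|e^{-tH}e_0\|\le e^{-tm/3}$.

\emph{Step 3: the product is slow.}
Every factor of the schedule is a contraction. A factor
$\varphi(\theta\tau A)$ fixes $e_0$. A factor $\varphi(\theta\tau B)$ moves
$e_0$ by at most $|\ip{u}{e_0}|=(m+1)^{-1/2}$. With $L=\max_\nu L_\nu$,
telescoping gives $\|T^ne_0-e_0\|\le nL(m+1)^{-1/2}$. Hence
\begin{equation}
\|(T(t/n)^n-e^{-tH})e_0\|\ge1-\frac{nL}{\sqrt{m+1}}-e^{-tm/3}.
\end{equation}
Letting $m\to\infty$ with $t$ and $n$ fixed proves the theorem.

\section{Proof of Theorem \ref{t4}}\label{pt4}

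For part (i), the closed graph theorem gives $\omega\ge1$ with
$\sum_j\|A_jz\|^2\le\omega\|Hz\|^2$ on $\dom H$. Let $z=Rx$, so that
$Kx=\tau Hz=\sum_j\tau A_jz$. By \eqref{scalar},
$Y_j^{-1}\le(\tau A_j)^{-1}+I$. The Cauchy--Schwarz inequality now gives
\begin{equation}
\ip{x}{Kx}^2\le|x|_Y^2\sum_j\|Y_j^{-1/2}\tau A_jz\|^2
\le|x|_Y^2\big(\tau\|H^{1/2}z\|^2+\omega\|Kx\|^2\big)
\le\omega|x|_Y^2\ip{x}{Kx}.
\end{equation}
So $K\le\omega Y$, and (S) holds. By Lemma~\ref{l7}, \eqref{Q2} holds with
$\alpha=1$. The derivation of \eqref{inherit} then applies unchanged and gives
$\lambda_1<\infty$.

For part (ii), the closed graph theorem gives
$\|\tilde A_j^{1/2}v\|\le C\|A_j^{1/2}v\|$ on $V_j$ and
$\|H^{1/2}v\|\le C\|\tilde H^{1/2}v\|$ on $V$. Applying part (i) to the
operators $\tilde A_j$, we obtain
\begin{equation}
\mathcal K\le C\tilde{\mathcal K}\le C\sum_j\tilde{\mathcal K}_j
\le C\sum_j\mathcal K_j .
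\end{equation}
This is (S). For $\alpha<1$, the rate follows from Remark~\ref{rweak} and
Theorem~\ref{t2}. For $\alpha=1$, it follows from part (i) and
Theorem~\ref{t1}.

\end{document}
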